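# Spurious classifications in relational concept analysis of dense random relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data contain circular dependencies, relational concept analysis (RCA) may have acceptable solutions other than the one it returns. Some of these split the objects into classes that no attribute distinguishes. We ask whether this also happens in pure noise.

We consider existential scaling on two attribute-free contexts of $n$ objects each. They are connected in opposite directions by two random relations of the same constant density. A solution induces a *classification* if its minimal non-empty extents partition the objects.

If the two relations are independent or negatively correlated, then with high probability only the two trivial classifications exist. Any fixed positive correlation creates $n^{(\gamma+o(1))n}$ of them, for an explicit $\gamma>0$. However, when finitely many populations of linear size are hidden in such data, the classifications with at most $\varepsilon n/\log^2 n$ classes are, with high probability, exactly those of the hidden structure.

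**Keywords:** relational concept analysis – acceptable solution – circular dependency – random context – phase transition

## 1 Introduction

Formal concept analysis (FCA) organises objects described by Boolean attributes into a lattice of concepts [Ganter and Wille 1999]. Relational concept analysis (RCA) turns the concepts of one context into attributes of another [Rouane-Hacène et al. 2013]. Once a group of schools is a concept, having attended one of them is an attribute of people. This may create concepts of people, and thereby new attributes of schools.

Euzenat [2023, 2025] showed that RCA returns the least element of a lattice of *acceptable solutions*. The other solutions contain concepts which support each other circularly. His motivating example has people attending schools and schools graduating people. A population and a group of schools may then define each other although no attribute singles them out. He suggests that such concepts can reveal hidden factors.

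This suggestion calls for a control experiment. If the links are drawn at random, does circular support still split the objects into populations?

We answer this for existential scaling on two attribute-free contexts of $n$ objects each, with one random relation in each direction. A link is absent with constant probability $q$. Both links between two given objects are absent with constant probability $\theta$, so independence is $\theta=q^2$. We count *classifications*, i.e. the partitions of the objects into minimal non-empty extents of an acceptable solution. With probability tending to 1:

- If $\theta\le q^2$, there are exactly two classifications. One separates no objects of a context and the other separates them all.
- If $\theta>q^2$, there are $n^{(\gamma+o(1))n}$ classifications, where $\gamma=2-\ln\theta/\ln q$.

This is Proposition 11. The transition occurs exactly at independence. In particular, pairing a relation with its converse gives $\gamma=1$: on the logarithmic scale, noise then has as many classifications as an $n$-element set has partitions.

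The spurious classifications can nevertheless be told from genuine ones. Suppose that finitely many populations of linear size are hidden in such data. Whatever the correlation, the classifications with at most $\varepsilon n/\log^2 n$ classes are, with probability tending to 1, exactly those of the hidden structure (Proposition 3).

Section 2 introduces classifications and related work, and Section 3 gives examples. Section 4 deals with classifications having few classes. The number of classifications is bounded from above in Section 5 and from below in Section 6. Section 7 combines the bounds.

## 2 Preliminaries and related work

### 2.1 Acceptable solutions

Throughout, there are two contexts without attributes, with disjoint finite object sets $G_1$ and $G_2$, called *sides*. There are two relations $r\subseteq G_1\times G_2$ and $r'\subseteq G_2\times G_1$. We say that $u$ has a *link* to $v$ if $(u,v)\in r\cup r'$. Scaling is qualified existential: for $Y\subseteq G_2$, the attribute $\exists r.Y$ holds for the objects having a link into $Y$. We identify attributes and concepts with their extents.

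A family of scaled contexts is acceptable if it is *saturated* and *self-supported* [Euzenat 2023]. The former means that every concept has been scaled into an attribute. The latter means that every attribute refers to an existing concept. An acceptable solution is thus given by two families of extents such that
$$\mathcal C_1=\langle \exists r.Y : Y\in\mathcal C_2\rangle,\qquad \mathcal C_2=\langle \exists r'.X : X\in\mathcal C_1\rangle .$$
Here $\langle\cdot\rangle$ is closure under intersection, the empty intersection being the whole side.

### 2.2 Classifications

The minimal non-empty extents of a concept lattice are pairwise disjoint.

**Definition 1 (Classification).** A *classification* is a pair $(\mathcal P,\mathcal Q)$ of partitions of $G_1$ and $G_2$ whose classes are the minimal non-empty extents of some acceptable solution.

Given a family of disjoint non-empty subsets of one side, the *type* of an object of the other side is the set of members into which it has **no** link. For a pair $(\mathcal P,\mathcal Q)$, types are taken with respect to the opposite partition.

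**Property 1 (Classifications through types).** *A pair of partitions is a classification if and only if, on each side,*

1. *objects of the same class have the same type, and*
2. *objects of different classes have types which are incomparable for inclusion.*

*Proof.* ($\Rightarrow$) By minimality, an extent which meets a class contains it, so extents are unions of classes. Applying this to $\exists r.Y$ for $Y\in\mathcal Q$ gives (1).

Let $x,x'\in G_1$ lie in different classes. The class of $x$ is an intersection of attributes, so one of them, $\exists r.Y'$, holds for $x$ and not for $x'$. Some class $Y\subseteq Y'$ is then in the type of $x'$ and not in that of $x$. Exchanging $x$ and $x'$ gives (2). The other side is symmetric.

($\Leftarrow$) Let $\mathcal C_1$ and $\mathcal C_2$ consist of all unions of classes. By (1), $\exists r.Y'\in\mathcal C_1$ for each $Y'\in\mathcal C_2$. If $Y'$ is the union of the type of a class $X$, then (2) gives $\exists r.Y'=G_1\setminus X$. These sets generate $\mathcal C_1$ by intersection. The same holds for $\mathcal C_2$, so the solution is acceptable. ∎

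### 2.3 Random relational contexts

**Definition 2 (Random relational context).** Fix $0<q<1$ and $\max(0,2q-1)\le\theta\le q$. Let $|G_1|=|G_2|=n$. The pairs $(x,y)\in G_1\times G_2$ receive their links independently of each other. Each of the two links of a pair is absent with probability $q$. Both are absent with probability $\theta$, in which case the pair is called *void*.

The two links of a pair have covariance $\theta-q^2$. When $\theta=q$, the relation $r'$ is the converse of $r$.

We write $p=1-q$ and $\ell=\log_{1/q}n$. A statement holds *with high probability* (w.h.p.) if its probability tends to 1. In estimates, $n$ is assumed large enough.

W.h.p. every object has a link. W.h.p., for any two distinct objects $u,u'$ of one side, $u$ has a link to some object to which $u'$ has none. The failure probabilities are at most $2nq^n$ and $2n^2(1-pq)^n$. By Property 1, there are then two *trivial* classifications: the *coarse* one, with one class per side, and the *discrete* one, made of singletons. They come from the least and the greatest acceptable solutions.

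### 2.4 Related work

The study of acceptable solutions in [Euzenat 2023, 2025] is deterministic, as is the recent analysis of convergence for RCA with AOC-posets [Dolques et al. 2026]. For a single random formal context, the number of concepts is studied in [Sakurai 2021] and [arXiv:2612.13217]. These works count individual concepts. A classification requires many concepts to fit together and cover every object exactly once.

Condition (1) of Property 1 is the outgoing-link version of regular equivalence in social networks [White and Reitz 1983; Borgatti and Everett 1989]. Regular equivalences are known to be easy to fit to graphs [Pekeč and Roberts 2001]. In our model, fixed partitions into a bounded number of classes of linear size satisfy (1) w.h.p., with all types empty. The difference lies in condition (2), which comes from self-support.

The partitions built in Section 6 are two-sided analogues of fall colourings, i.e. partitions of a graph into maximal independent sets [Dunbar et al. 2000]. The construction borrows three ideas:

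- greedy extraction from all large subsets [Bollobás 1988];
- comparison with a planted configuration [Achlioptas and Coja-Oghlan 2008];
- absorption of left-over vertices [Rödl, Ruciński and Szemerédi 2006].

It also uses the following two results.

**Theorem 1 [Janson 1990].** *Select the elements of a finite set independently. For a finite family of non-empty subsets $S_i$, let $I_i$ indicate that $S_i$ is entirely selected. Let $\mu=\sum\mathbb E I_i$. Let $\Delta=\sum\mathbb E I_iI_j$, over all ordered pairs with $S_i\cap S_j\ne\varnothing$, including $i=j$. For $0\le\xi\le1$,*
$$\Pr\Big(\sum I_i\le(1-\xi)\mu\Big)\le\exp\big(-\xi^2\mu^2/(2\Delta)\big).$$

**Theorem 2 [Finner 1992].** *Let events $E_1,\dots,E_t$ be determined by independent random variables, each variable being used by at most two events. Then $\Pr(\bigcap E_i)\le\prod\Pr(E_i)^{1/2}$.*

## 3 Examples

**Example 1 (Hidden populations).** People $a,b$ are linked in both directions with schools $e,f$, and people $c,d$ with schools $g,h$. RCA returns a single concept on each side. Yet $(\{ab,cd\},\{ef,gh\})$ is a classification, and it describes the data correctly.

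**Example 2 (Isolated blocks).** A *block* is a pair $(X,Y)$ of non-empty sets $X\subseteq G_1$ and $Y\subseteq G_2$ such that all pairs in $X\times Y$ are void. It is *isolated* if every object of $G_1\setminus X$ has a link into $Y$ and every object of $G_2\setminus Y$ has a link into $X$.

Suppose that isolated blocks $(X_i,Y_i)$ partition both sides. Objects of $X_i$ have type $\{Y_i\}$ and objects of $Y_i$ have type $\{X_i\}$. By Property 1, this is a classification.

Example 2 suggests where the threshold lies. A block with $s$ objects per side is typically isolated when $s$ is somewhat larger than $\ell$. There are about $n^{2n}$ ways to arrange the objects in such blocks, and all blocks are void with probability $\theta^{sn}$. For $s\approx\ell$, the product is $n^{\gamma n}$.

This is only a heuristic. It does not produce a partition, it ignores other shapes of classifications, and it is inconclusive at independence.

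## 4 Classifications with few classes

### 4.1 Incomparable types are unlikely

With respect to a fixed family of disjoint sets, the types of the objects of one side are independent and identically distributed. Each member $Y$ belongs to a type independently, with probability $q^{|Y|}\le q$.

**Property 2 (Small antichains miss many types).** *There is $c=c(q)>0$ with the following property. Let $T_1,\dots,T_m$ be independent copies of a random finite set $T$, which contains each element $j$ independently with probability $q_j\le q$. With probability at least $1-e^{-cm}$, no antichain of at most $cm$ non-empty sets contains all but at most $cm$ of the $T_i$.*

*Proof.* Fix an antichain $\mathcal A$ of non-empty sets, and let $\beta=\Pr(T\notin\mathcal A)$ and $\lambda=\mathbb E|T|$. We first show that $\beta\ge p/12$.

Suppose not. Then $\lambda\ge1-\beta\ge1/2$, so $\mathbb E|T|^2\le\lambda^2+\lambda\le3\lambda^2$. Removing an element from a member of $\mathcal A$ gives a set outside $\mathcal A$. Hence
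$$\sum_{A\in\mathcal A}|A|\Pr(T=A)=\sum_{A\in\mathcal A}\sum_{j\in A}\Pr(T=A\setminus\{j\})\frac{q_j}{1-q_j}\le\frac{\beta\lambda}{p}.$$
By the Cauchy–Schwarz inequality, the sets outside $\mathcal A$ contribute at most $\lambda\sqrt{3\beta}$ to $\mathbb E|T|$. Thus $1\le\beta/p+\sqrt{3\beta}<1/12+1/2$, a contradiction.

In the statement, the antichain may be assumed to consist of some of the $T_i$. Their indices and those of the exceptions can be chosen in at most $(e/c)^{2cm}$ ways. Given the antichain, the remaining sets all fall into it with probability at most $(1-p/12)^{(1-2c)m}$. For $c$ small enough, the product is at most $e^{-cm}$. ∎

### 4.2 Hidden populations

**Definition 3 (Planted context).** Fix $\delta>0$ and a *template*, i.e. a relational context as in Section 2.1. Let $\rho$ map each side of a random relational context onto the corresponding side of the template. Its fibres, called *populations*, are fixed in advance and have at least $\delta n$ objects. The *planted context* keeps a link from $u$ to $v$ exactly when $\rho(u)$ has a link to $\rho(v)$.

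If every template object has a link, then w.h.p. RCA returns one concept per side. Any structure must then be sought in the other solutions.

**Proposition 3 (Classifications with few classes are genuine).** *There is $\varepsilon=\varepsilon(q,\delta)>0$ such that, for every $\theta$, w.h.p. the classifications of the planted context with at most $\varepsilon n/\ell^2$ classes are exactly the preimages under $\rho$ of the classifications of the template.*

*Proof.* W.h.p. the underlying random context has three properties.

(a) Every object has a link into every population of the other side.

(b) There is a link from $X$ to $Y$ whenever these sets lie on opposite sides and have at least $3\ell$ objects. Indeed, with $a=\lceil3\ell\rceil$, the failure probability is at most $2n^{2a}q^{a^2}\le2n^{-a}$.

(c) Let $S$ be any population. Let $\mathcal Y$ be any family of at most $\varepsilon n/\ell^2$ disjoint non-empty sets of size less than $3\ell$ on the other side. Then the types of the objects of $S$ with respect to $\mathcal Y$ satisfy the conclusion of Property 2. Indeed, there are at most $(n+1)^{3\varepsilon n/\ell}=e^{O(\varepsilon n)}$ families, each failing with probability at most $e^{-c\delta n}$. It suffices to take $\varepsilon$ small.

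Let $(\mathcal P,\mathcal Q)$ be a classification of the planted context with at most $\varepsilon n/\ell^2$ classes. Suppose that a population $S$, say in $G_1$, meets two classes. Let $V$ be the union of the populations to which the template allows links from $S$.

The classes disjoint from $V$ belong to the type of every object of $S$. So consider the types of these objects with respect to the non-empty traces $Y\cap V$, for $Y\in\mathcal Q$. They are the same in the planted and in the underlying context. They form an antichain with $o(n)$ members. There are at least two members, so all are non-empty.

Let $\mathcal Y$ consist of the traces of size less than $3\ell$. By (b), at most $3\varepsilon n/\ell=o(n)$ objects of $S$ have any other trace in their type. This contradicts (c).

Both partitions are therefore preimages of partitions of the template. For such partitions, (a) shows that the type of $u$ corresponds to that of $\rho(u)$. Property 1 now gives both inclusions. ∎

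The template with one object per side, linked in both directions, gives pure noise. Hence, w.h.p., every classification of noise other than the coarse one has more than $\varepsilon n/\ell^2$ classes.

## 5 Upper bounds on the number of classifications

From now on, nothing is planted.

### 5.1 Small classes are rare

For a partition $\mathcal P$, let $\Lambda(\mathcal P)=\sum_{X\in\mathcal P}q^{|X|}$. Call $\mathcal P$ *light* if $\Lambda(\mathcal P)\le(6/p)\ln n$.

**Property 4 (Classifications are light).** *For every $\theta$, w.h.p. both partitions of every non-discrete classification are light.*

*Proof.* Let $d(\mathcal P)=n-|\mathcal P|$. With respect to a fixed $\mathcal Q$, any given type has probability at most
$$\prod_{Y\in\mathcal Q}\max(q^{|Y|},1-q^{|Y|})\le\prod_{Y\in\mathcal Q}(1-pq^{|Y|})\le e^{-p\Lambda(\mathcal Q)}.$$
Every object must have the type of the first object of its class. Hence
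$$\Pr\big((\mathcal P,\mathcal Q)\text{ is a classification}\big)\le e^{-p\,d(\mathcal P)\Lambda(\mathcal Q)},\tag{1}$$
and symmetrically. There are at most $n^{2n}$ pairs. So w.h.p. every classification satisfies
$$p\,d(\mathcal P)\Lambda(\mathcal Q)\le3n\ln n\quad\text{and}\quad p\,d(\mathcal Q)\Lambda(\mathcal P)\le3n\ln n .$$
If $d(\mathcal P)$ and $d(\mathcal Q)$ both exceed $n/2$, both partitions are light.

Otherwise, say $d(\mathcal P)\le n/2$. By convexity, $\Lambda(\mathcal P)\ge q^2n/2$, so $d(\mathcal Q)=O(\ln n)$. In turn, $\Lambda(\mathcal Q)\ge q^2n/2$ and $d(\mathcal P)=O(\ln n)$. There are only $n^{O(\ln n)}$ such pairs. By (1), each non-discrete one is a classification with probability at most $e^{-pq^2n/2}$. So w.h.p. none is. ∎

Call a class, and its objects, *small* if its size is less than $\ell_0=\ell-4\log_{1/q}\ell$, and *large* otherwise. A small class contributes more than $\ell^4/n$ to $\Lambda$. A light partition therefore has $O(n/\ell^2)$ small objects, and its family of small classes can be chosen in $n^{O(n/\ell^2)}=e^{o(n)}$ ways. It has at most $n/\ell_0$ large classes.

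### 5.2 Without positive correlation

At independence, the number of partitions and their probability balance on the scale $n^n$. We use symmetry to cancel them against each other.

**Proposition 5 (No spurious classification).** *If $\theta\le q^2$, then w.h.p. every classification is trivial.*

*Proof.* When all objects have links, a classification with a single class on one side is the coarse one. By Property 4, it suffices to exclude pairs of light partitions with at least two classes each. Their types are non-empty.

W.h.p., for every set $X$ of $\lceil\ell/2\rceil$ objects of one side, fewer than $n^{2/3}$ objects of the other side receive no link from $X$. Indeed, with $a=\lceil n^{2/3}\rceil$, the failure probability is at most $2n^{\ell}\binom na n^{-a/2}\le2n^\ell(en^{-1/6})^a$.

Accordingly, a *typing* $A$ of $\mathcal P$ assigns to each large class $X$ a non-empty set $A(X)\subseteq\mathcal Q$ covering at most $n^{2/3}$ objects, these sets being pairwise incomparable. Let $E_A$ be the event that every object of each large class $X$ has type $A(X)$. Put
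$$f(\mathcal P,\mathcal Q)=\sum_A\Pr(E_A).$$
Typings $A'$ of $\mathcal Q$ and $f(\mathcal Q,\mathcal P)$ are defined symmetrically. It remains to show that w.h.p. no event $E_A\cap E_{A'}$ occurs for a pair of light partitions.

*Step 1: $\Pr(E_A\cap E_{A'})\le e^{o(n)}\Pr(E_A)\Pr(E_{A'})$.* The rectangles $X\times Y$, for $X\in\mathcal P$ and $Y\in\mathcal Q$, are independent. If $X$ is large, $E_A$ requires either that there be no link from $X$ to $Y$, or that every object of $X$ have one. If $Y$ is large, $E_{A'}$ imposes a similar condition in the other direction. Only rectangles carrying two conditions need attention.

Suppose that the two conditions are of the same kind. Their indicators, one a function of $r$ and the other of $r'$, are both increasing or both decreasing. Replace the pairs, one at a time, by pairs with independent links. Each replacement changes the joint probability by $q^2-\theta$ times the expected product of the increments of the two indicators at that pair. This change is non-negative. So the joint probability is at most the product of the two probabilities.

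Otherwise, say, no link goes from $X$ to $Y$ while every object of $Y$ has a link into $X$. The second condition has probability $(1-q^{|X|})^{|Y|}\ge\exp(-2q^{|X|}|Y|)$. The joint probability thus exceeds the product by a factor of at most $\exp(2q^{|X|}|Y|)$.

In this case $Y\in A(X)$, and $A(X)$ covers at most $n^{2/3}$ objects. So all these factors multiply to at most $\exp\big(2n^{2/3}(\Lambda(\mathcal P)+\Lambda(\mathcal Q))\big)=e^{o(n)}$.

*Step 2: $\sum_{\mathcal P\text{ light}}f(\mathcal P,\mathcal Q)\le e^{-cn/2}$ for every $\mathcal Q$.* Fix the small classes of $\mathcal P$, in one of $e^{o(n)}$ ways. If $E_A$ occurs, the large classes are obtained by grouping the remaining $n-o(n)$ objects by type. The events $E_A$ for different $(\mathcal P,A)$ with these small classes are therefore disjoint. Each of them puts the types of the remaining objects in an antichain of $o(n)$ non-empty sets. By Property 2, their total probability is at most $e^{-cn+o(n)}$.

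*Step 3: symmetry.* Let $\nu(\mathcal P)$ be the number of partitions having the same class sizes as $\mathcal P$. The distribution of $r$ is invariant under permutations of either side, so $f$ depends only on class sizes. Step 2 then gives $f(\mathcal P,\mathcal Q)\le e^{-cn/2}/\nu(\mathcal P)$, and symmetrically.

Moreover, $\sum_{\mathcal P}1/\nu(\mathcal P)$ is the number of partitions of the integer $n$, which is $e^{O(\sqrt n)}$. By Step 1, the probability that some $E_A\cap E_{A'}$ occurs is at most
$$e^{o(n)}\sum_{\mathcal P,\mathcal Q\text{ light}}f(\mathcal P,\mathcal Q)f(\mathcal Q,\mathcal P)\le e^{-cn+o(n)}.\qquad∎$$

### 5.3 With positive correlation

When $\theta>q^2$, we write $\theta=q^{2-\gamma}$, so that $0<\gamma\le1$.

**Proposition 6 (Upper bound).** *If $\theta>q^2$, then w.h.p. there are at most $n^{(\gamma+o(1))n}$ classifications.*

*Proof.* By Property 4, it suffices to count those with light partitions. Call a large class *active* if its type contains a large class. The *code* of a classification consists of:

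- its small classes;
- its active classes;
- for each active class, one object of a large class belonging to its type.

The number of codes in which active classes cover $w$ objects is at most $e^{o(n)}4^nn^{w}n^{2n/\ell_0}=n^{w+o(n)}$.

The types of the remaining objects consist of small classes only. Their classes are thus determined by their links into small classes. Fix a code and reveal all pairs containing a small object. This leaves at most one candidate pair of partitions.

For the candidate to be a classification with that code, each of the $w$ objects must have no link into a specified large class. This prescribes at least $w\ell_0$ absent links, all on unrevealed pairs. One absent link on a pair has probability $q\le\sqrt\theta$, and two have probability $\theta$. The conditional probability is therefore at most
$$\theta^{w\ell_0/2}=n^{-(1-\gamma/2)w+o(n)}.$$
The expected count is at most $\sum_{w\le2n}n^{\gamma w/2+o(n)}=n^{\gamma n+o(n)}$. Markov's inequality concludes. ∎

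## 6 Building classifications in noise

In this section $\theta>q^2$. We fix $\alpha$ with $1<\alpha<2/(2-\gamma)$ and put
$$s=\lceil\alpha\ell\rceil,\qquad h=\lceil\sqrt\ell\,\rceil,\qquad\eta=1-\alpha(2-\gamma)/2>0 .$$
Thus $q^s\le n^{-\alpha}$ and $\theta^{-s/2}=O(n^{1-\eta})$.

We will partition the objects into isolated blocks, as in Example 2. The main difficulty is that no object may be left out.

### 6.1 Squares and switches

The *square* is the complete bipartite graph with $s$ vertices per side. The next graph can cover one of its vertices or release it, as needed.

**Definition 4 (Switch).** The *switch* has disjoint parts $X,X',B,\{z\}$ on the first side and $Y,Y',D$ on the second, with $|X|=|X'|=|Y|=|Y'|=s$ and $|B|=|D|=h$. The vertex $z$ is its *root*. Its edges are the pairs belonging to one of four blocks:
$$\begin{aligned}\text{with the root:}\quad&(X\cup B\cup\{z\},\,Y),&&(X',\,Y'\cup D);\\ \text{without the root:}\quad&(X,\,Y\cup D),&&(X'\cup B,\,Y').\end{aligned}$$

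The first two blocks partition all vertices. The last two partition all vertices but $z$. Exchanging the sides gives a switch rooted on the second side.

A *pattern* is a square, a square minus one vertex, or a switch. A *placement* of a pattern is an injective map from its vertices to objects of the corresponding sides. It is a *copy* if it sends edges to void pairs.

A pattern has at most $5s$ vertices. Any $j$ of them span at most
$$\sigma(j)=\min\big(j^2/4,\ (s/2+h+1)j\big)$$
edges. Indeed, in a switch, $X\times Y$ and $X'\times Y'$ provide at most $sj/2$ edges. Every other edge has an end in one of these four parts, whose vertices meet at most $h+1$ such edges. Consequently, uniformly in $j$,
$$\theta^{-\sigma(j)}\le n^{(1-\eta+o(1))j},\qquad\text{and}\qquad\theta^{-\sigma(j)}\le n^{o(1)j}\ \text{ if } j\le\sqrt\ell.\tag{2}$$

**Property 7 (Copies are everywhere).** *W.h.p. the following holds for every pattern $H$, with $e_H$ edges. Choose for each vertex $v$ any set $U_v$ of at least $n/\ell^4$ objects of its side. Among the placements sending each $v$ into $U_v$, the proportion of copies is at least $(1-n^{-1/4})\theta^{e_H}$.*

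*Proof.* Fix the sets and let $I$ be the number of placements, so that $\prod|U_v|\le2I$. At most $2I(25s^2\ell^4/n)^j$ placements share exactly $j$ objects with a given one. They share at most $\sigma(j)$ edges with it, and none if $j<2$.

Pairs are void independently. In the notation of Theorem 1, (2) gives
$$\frac{\Delta}{\mu^2}\le2\sum_{j\ge2}\Big(\frac{25s^2\ell^4}{n}\Big)^j\theta^{-\sigma(j)}\le n^{-2+o(1)}.$$
The failure probability is thus at most $\exp(-n^{3/2-o(1)})$. There are at most $2^{5sn}$ choices of sets. ∎

### 6.2 Covering most objects

Fix sets $Z_1\subseteq G_1$ and $Z_2\subseteq G_2$ of size $m=\lfloor n/\ell^2\rfloor$, and let $Z=Z_1\cup Z_2$. Put $g=m-\lceil n/\ell^4\rceil$. Let $k$ be the largest integer such that
$$m+2g(2s+h)+ks\le n-n/\ell^4 .$$
Then $ks=(1-o(1))n$.

A *packing* is a sequence of pairwise disjoint copies, called *pieces*: $g$ switches rooted in $Z_1$, $g$ switches rooted in $Z_2$, and $k$ squares. All their objects other than roots lie outside $Z$. A square is *good* if its block is isolated, and a switch is good if its four blocks are. Other pieces are *bad*.

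**Property 8 (Packings with few bad pieces).** *W.h.p. at least $n^{(2\eta-o(1))n}$ packings have fewer than $t=\lceil n/\ell^5\rceil$ bad pieces.*

*Proof.* Let $M$ be the expected number of packings and $K=2g+k=O(n/\ell)$ the number of pieces. There are at least $((ks)!)^2$ sequences of placements, each requiring $(1+o(1))sn$ void pairs. Hence $M\ge n^{(2\eta-o(1))n}$.

Choose the pieces one by one. At each step, every vertex has at least $n/\ell^4$ objects available, and the number of placements does not depend on earlier choices. By Property 7, w.h.p. the number of packings is at least
$$(1-n^{-1/4})^KM\ge e^{-n^{3/4}}M.\tag{3}$$

Now fix a sequence of placements and condition on its being a packing. The pairs which are not edges keep their distribution and remain independent. In a switch, these include $X\times Y'$, $X'\times Y$, $(B\cup\{z\})\times D$ and $\{z\}\times Y'$.

Consider a block of a piece and an object $u$ outside this block. At least $s$ unconditioned pairs join $u$ to the opposite half of the block, unless $u$ is in the part $B\cup D\cup\{z\}$ of the same switch. In that case, at least $h$ do. A piece is therefore bad with probability at most
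$$8nq^s+4(2h+1)q^h\le\ell^{-12}.$$

This event depends only on pairs meeting the piece, and a pair meets at most two pieces. By Theorem 2, $t$ given pieces are all bad with probability at most $\ell^{-6t}$. Since $K/t=O(\ell^4)$, the expected number of packings with at least $t$ bad pieces is at most
$$M\binom Kt\ell^{-6t}\le Me^{-2t}.$$
By Markov's inequality, w.h.p. there are at most $Me^{-t}$ of them. This is negligible compared with (3). ∎

### 6.3 Covering the remaining objects

**Property 9 (Isolated squares through every object).** *W.h.p., for every object $v$ and every $F\subseteq Z$ with $|F|\le m/\sqrt\ell$, some isolated copy of the square contains $v$ and has its other objects in $Z\setminus F$.*

*Proof.* By symmetry, let $v\in G_1$. Consider the placements of the square which send a fixed vertex to $v$ and the others into $Z$. Put $\mu_0=m^{2s-1}\theta^{s^2}$.

By Chernoff's bound, w.h.p. every $v$ forms void pairs with at least $(\theta-o(1))m$ objects of $Z_2$. Apply Property 7 to the square minus one vertex, using these objects on one side and $Z_1\setminus\{v\}$ on the other, with $F$ removed from both. This gives, for all $v$ and $F$, at least $(1-o(1))^{2s}\mu_0=n^{-o(1)}\mu_0$ copies avoiding $F$.

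It suffices to show that fewer copies than this fail to be isolated, ignoring $F$. A *candidate* is a placement together with an object $u$ outside it. It *occurs* if the placement is a copy and $u$ has no link into the opposite half. This has probability $\theta^{s^2}q^s$. Let $R$ count the occurring candidates.

Fix an integer $a>4/(\alpha-1)$, and condition on the occurrence of at most $a-1$ given candidates. This concerns only pairs inside a set $W\ni v$ of at most $3as$ objects.

At most $2n\,m^{2s-1}(6as^2/m)^j$ candidates place exactly $j$ vertices of the square in $W\setminus\{v\}$. For each of them, at most $\sigma(j)+j$ void conditions and at most $j+1$ conditions on $u$ lie inside $W$. By (2), its conditional probability is at most $\theta^{s^2}q^{s-1}n^{(1-\eta+o(1))j}$. The conditional expectation of $R$ is thus at most
$$\frac2q\,n^{1-\alpha}\mu_0\sum_{j\ge0}n^{-(\eta-o(1))j}\le\frac3q\,n^{1-\alpha}\mu_0 .$$

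Choosing $a$ candidates successively gives $\mathbb E R^a\le(3n^{1-\alpha}\mu_0/q)^a$. By Markov's inequality, $R\ge n^{(1-\alpha)/2}\mu_0$ has probability $O(n^{-2})$. A union bound over $v$ concludes. ∎

**Proposition 10 (Lower bound).** *Let $\theta>q^2$ and $1<\alpha<2/(2-\gamma)$. W.h.p. there are at least $n^{(2-\alpha(2-\gamma)-o(1))n}$ classifications made of isolated blocks, all of whose classes have $(\alpha+o(1))\ell$ objects.*

*Proof.* Take a packing given by Property 8 and discard its bad pieces. The objects belonging to no good piece are *left over*. There are $O(n/\ell^4+st)=O(n/\ell^4)$ of them. Every other object of $Z$ is the root of a good switch.

Cover the left-over objects one by one with isolated squares, using Property 9. At each step, $F$ consists of the left-over objects of $Z$ and the roots already used. Its size is $O(n/\ell^3)$, which is less than $m/\sqrt\ell$. The resulting squares are disjoint, and each consists of one left-over object and roots of good switches.

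Keep these squares and the good squares of the packing. From each good switch, take the two blocks without the root if its root has been used, and the two blocks with the root otherwise. Every object now lies in exactly one chosen block, and all chosen blocks are isolated. By Example 2, this is a classification. Its classes have between $s$ and $s+h+1$ objects.

It remains to bound the number of packings leading to the same classification. Such a packing is specified as follows. Each square is either marked as bad, or identified by one of its objects together with an ordering of its two halves. The $O(n/\ell)$ objects of the switches and bad squares are then listed. This gives at most
$$(n+1)^k(s!)^{2k}n^{O(n/\ell)}=n^{o(n)}$$
possibilities. Since $2\eta=2-\alpha(2-\gamma)$, the bound follows from Property 8. ∎

## 7 The number of classifications

The question of the introduction can now be answered.

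**Proposition 11 (Transition at independence).** *Let $N_n$ be the number of classifications of the random relational context of Definition 2, under existential scaling.*

1. *If $\theta\le q^2$, then w.h.p. $N_n=2$.*
2. *If $\theta>q^2$, then, in probability,*
$$\frac{\ln N_n}{n\ln n}\longrightarrow2-\frac{\ln\theta}{\ln q}.$$

*Proof.* The two trivial classifications exist w.h.p. (Section 2.3), so Proposition 5 gives (1). For (2), combine Proposition 6 with Proposition 10, taking $\alpha$ arbitrarily close to 1. ∎

Different classifications come from different solutions, so (2) also bounds the number of acceptable solutions from below. The case of converse relations has a consequence for plain FCA.

**Proposition 12 (Partitions into formal concepts).** *Take a formal context with $n$ objects and $n$ attributes, each incidence being present independently with a fixed probability $q\in(0,1)$. W.h.p. there are $n^{(1+o(1))n}$ sets of concepts whose extents partition the objects and whose intents partition the attributes.*

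*Proof.* Let $r$ be the complement of the incidence relation and $r'$ its converse, so that $\theta=q$ and $\gamma=1$. Isolated blocks are then exactly the concepts with non-empty extent and intent. Distinct partitions into isolated blocks give distinct classifications. Propositions 6 and 10 apply. ∎

## 8 Conclusion

We asked whether circular support can split objects into populations when there are none. For existential scaling on two equally large attribute-free contexts, with dense random relations of equal density, it can exactly when the two relations are positively correlated. The spurious classifications are then superexponentially many. They all have many classes, so in the planted model a classification with few classes does reflect the hidden structure.

This has two consequences for exploring acceptable solutions. An experiment which compares data with a randomised version should preserve the correlation between the two directions, since correlation alone creates classifications. Moreover, listing all acceptable solutions is out of reach for almost every dense relation paired with its converse.

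Our upper bounds concern classifications only. We have not determined whether independent relations typically admit acceptable solutions whose minimal non-empty extents leave some objects uncovered. Sparse relations, unequal densities and other scaling operations also remain to be studied.
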